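\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{The Approximability of AntiBenford Subgraphs:\\ Tight Bounds for Anomaly Detection in Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Tsourakakis proposed to detect fraud by searching a transaction network for node sets whose internal payments violate Benford's law. They score a set by its $\chi^2$ statistic per node. We study the algorithmic question behind their proposal:
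\begin{quotation}
How close to the highest-scoring subgraph can an efficient algorithm get?
\end{quotation}
We determine the answer for simple graphs with arbitrary first digits. The best ratio achievable in polynomial time is $\Delta^{3/5}$ in terms of the maximum degree, $n^{1/2}$ in terms of the number of nodes, and $\rho^\star$ in terms of the maximum subgraph density. One algorithm attains all three up to a factor $O(\log\Delta)$, and none of the three exponents can be lowered unless $\NP\subseteq\BPP$. In particular, for every $\epsilon>0$ and large $\Delta$, it is NP-hard under randomized reductions to tell whether all subgraphs score $O(\log\Delta)$ or some induced subgraph of density $\Delta^{3/5-\epsilon}$ has all its amounts starting with 9. The task becomes easy at density $\Delta^{3/5+\epsilon}$. For the absolute deviation used by auditors, the optimal ratios are $\Delta^{1/4}$ and $\sqrt{\rho^\star}$, in the same sense.
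\end{abstract}

\section{Introduction}
\label{sec:intro}

In many kinds of financial data, an amount starts with the digit $d$ with frequency close to $p_d=\log_{10}(1+1/d)$. This is Benford's law \cite{benford}, and auditors treat departures from it as a warning sign \cite{nigrini}. Chen and Tsourakakis \cite{ct} brought the test to networks. They score a node set $S$ by $\psi(S)=\chi^2(S)/|S|$, where $\chi^2(S)$ compares the first digits of the transactions inside $S$ with Benford's law. In Ethereum they found high-scoring sets that resemble money laundering schemes.

Their method weights each edge using scores of its endpoints and then computes a densest subgraph. Its approximation guarantee concerns this weighted density, and does not bound $\psi$. So if the method reports nothing, we cannot conclude that there was nothing to find. A guarantee that assumes independent Benford digits would not close this gap, because real ledgers only approximate that model. For instance, the January 2018 network of \cite{ct} has a global $\chi^2$ of $1.6\times10^5$ on eight degrees of freedom. We therefore let the graph and the digits be arbitrary.

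\begin{tcolorbox}
\begin{problem}
\normalfont {\bf (Informal) The best AntiBenford subgraph.} Given a simple graph with a first digit on each edge, find a node set $S$ whose score $\psi(S)$ is as large as possible.
\end{problem}
\end{tcolorbox}

Table~\ref{tab:main} summarizes our results. Here $n$ is the number of nodes, $\Delta$ is the maximum degree, and $\rho^\star$ is the largest number of edges per node in any subgraph. Our contributions are the following.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Objective & in terms of $\Delta$ & in terms of $\rho^\star$ & in terms of $n$\\
\midrule
$\chi^2$ per node ($\psi$) & $\Delta^{3/5}$ & $\rho^\star$ & $n^{1/2}$\\
absolute deviation per node ($\phi$) & $\Delta^{1/4}$ & $(\rho^\star)^{1/2}$ & not determined\\
\bottomrule
\end{tabular}
\caption{\label{tab:main}Optimal approximation ratios on simple graphs. Each is attained in polynomial time up to a factor $O(\log\Delta)$. No exponent can be lowered by a constant unless $\NP\subseteq\BPP$.}
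\end{table}

$\bullet$ {\bf An algorithm with a guarantee.} If the optimum is $\psi^\star$, we find a set whose score is at least $(\psi^\star)^{5/2}/\Delta^{3/2}$ and at least $(\psi^\star)^2/n$, up to a factor $O(\log^2\Delta)$.

$\bullet$ {\bf Matching hardness.} Unless $\NP\subseteq\BPP$, both guarantees have the best possible exponent at every signal strength. The hard instances contain the most blatant anomaly possible: a dense induced subgraph in which every amount has the same first digit.

$\bullet$ {\bf A barrier above the square root.} Experience with planted cliques \cite{aks} suggests that an anomaly becomes visible once its density exceeds the square root of the ambient degree. In bounded-degree networks the worst-case threshold is $\Delta^{3/5}$ instead. The reason is that two ways of hiding compound. Consider an anomaly of density $\theta\Delta$. An imbalance between hubs and ordinary accounts costs an efficient algorithm a factor $\sqrt\theta$. Cover transactions that obey Benford's law cost it a further factor $\theta$. What remains is $\theta^{5/2}\Delta$, which drops to a constant at $\theta=\Delta^{-2/5}$.

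\smallskip
Section~\ref{sec:related} reviews related work. Section~\ref{sec:alg} states the results and gives the algorithm, Section~\ref{sec:hard} proves hardness, and Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

\spara{Dense subgraph discovery.} The densest subgraph can be found exactly in polynomial time \cite{goldberg}, and it underlies fraud detectors such as Fraudar \cite{fraudar}. With negative weights the problem is NP-hard \cite{tckp}. The score $\psi$ differs from signed density in two ways. Deviations of either sign count, and the number of induced edges appears in the denominator. We know of no earlier approximation algorithm or inapproximability result for it.

\spara{Quadratic ratio problems.} The closest work is by Bhaskara, Charikar, Manokaran and Vijayaraghavan \cite{bcmv}. They maximize a quadratic form over $\{-1,0,1\}^n$ divided by the size of the support, a problem that also models polarized communities \cite{bonchi}. Its bipartite case is a close relative of our objective $\phi$, and they approximate it within $\tilde O(n^{1/4})$. They prove APX-hardness for the general problem, and they rule out constant factors under a hypothesis on random $k$-AND formulas. We use their semidefinite relaxation, their grouping of vectors by length, their sampling in proportion to length, and their use of random signs. Their reduction, which sets constraints against variables, is the model for our signal edges. Bhaskara and Vijayaraghavan \cite{bv} proved that matrix $q$-norms with $q>2$ are NP-hard to approximate within any constant. Our Lemma~\ref{lem:test} is a gap of this kind, with the quantitative form that tight exponents require.

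\spara{Probabilistically checkable proofs.} Lemma~\ref{lem:test} is related to the tests of Samorodnitsky and Trevisan \cite{st} and to Chan's theorem on the Hadamard predicate \cite{chan}. From the latter we take the idea of adding the answers of independent games. The soundness error in these results is additive, so it says nothing about very small sets. We need an error proportional to the size of the set. To get it we mix real rounds with dummy rounds, in the spirit of Feige and Kilian \cite{fk}. Our cover edges come from the conflict graph of Feige et al.\ \cite{fglss}. Union bounds over connected sets, as in Lemma~\ref{lem:sample}, were used for random signings by Bilu and Linial \cite{bl}.

\spara{Theoretical Preliminaries.} Logarithms without a base are natural. We use Bernstein's inequality in the following form. If $X$ is a sum of independent indicators and $\E X\le\mu$, then $\Pr[|X-\E X|>\sqrt{2\mu\lambda}+\lambda]\le2e^{-\lambda}$ for all $\lambda>0$. We also use three published results.

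\begin{theorem}[Grothendieck's inequality; Alon and Naor \cite{an}]
\label{th:an}
There are a constant $c>0$ and a polynomial-time algorithm that, given a real matrix $B$, finds a set $P$ of rows and a set $Q$ of columns with $|\one_P^TB\one_Q|\ge c\sum_{u,v}B_{uv}\langle a_u,b_v\rangle$ for all vectors $a_u,b_v$ of length at most~1.
\end{theorem}

\begin{theorem}[H{\aa}stad \cite{has01}]
\label{th:3lin}
For every $\eta_0>0$, given equations $x_ax_bx_c=r$ over $\{\pm1\}$, each on three distinct variables, it is NP-hard to decide whether some assignment satisfies at least a $1-\eta_0$ fraction of them or every assignment satisfies at most a $1/2+\eta_0$ fraction.
\end{theorem}

\begin{theorem}[H{\aa}stad \cite{has99}, Zuckerman \cite{zuck}]
\label{th:is}
For every $\xi>0$, it is NP-hard to decide whether an $n$-node graph has independence number at least $n^{1-\xi}$ or at most $n^\xi$.
\end{theorem}

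\section{Approximating AntiBenford Subgraphs}
\label{sec:alg}

Let $G=(V,E)$ be a simple graph with $\Delta\ge2$ and a digit in $\{1,\dots,9\}$ on each edge. For $S\subseteq V$, let $e(S)$ be the number of induced edges, and let $X_{S,d}$ be the number of those with digit $d$. The \emph{density} of $S$ is $\rho(S)=e(S)/|S|$, and $\rho^\star=\max_S\rho(S)$.

\begin{definition}
The deviation of $S$ is the vector $\delta(S)\in\mathbb R^9$ with $\delta_d(S)=X_{S,d}-p_de(S)$. The scores of $S$ are
\[
\psi(S)=\frac1{|S|}\sum_{d=1}^9\frac{\delta_d(S)^2}{p_d\,e(S)},\qquad \phi(S)=\frac{\|\delta(S)\|_1}{|S|}.
\]
Both are $0$ if $e(S)=0$. Their maxima are $\psi^\star$ and $\phi^\star$. A \emph{ring} is a set all of whose induced edges have digit~9.
\end{definition}

The score $\psi$ is that of \cite{ct}, and $\phi$ is the per-node version of the mean absolute deviation test \cite{nigrini}. A ring $S$ has $\psi(S)\ge20\rho(S)$ and $\phi(S)\ge\rho(S)$. The two endpoints of any edge have $\psi\ge1$. In general,
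\begin{equation}
\label{eq:compare}
\frac{\|\delta(S)\|_1^2}{e(S)|S|}\le\psi(S)\le\frac{\|\delta(S)\|_1^2}{p_9\,e(S)|S|},\qquad \|\delta(S)\|_1\le2e(S).
\end{equation}
Hence $\psi^\star\le44\phi^\star\le88\rho^\star$. By Cauchy--Schwarz, the $\chi^2$ statistic of a set is at most the sum of those of its connected components. So $\psi^\star$ is attained on a connected set.

\begin{theorem}[Algorithm]
\label{th:alg}
There is an absolute constant $c>0$ such that Algorithm~\ref{alg:main} finds, in polynomial time, sets $T$ and $T'$ with
\[
\psi(T)\ge c\max\Big\{1,\ \frac{(\psi^\star)^{5/2}}{\Delta^{3/2}\log^2\Delta},\ \frac{(\psi^\star)^2}{n\log^2\Delta}\Big\},\qquad
\phi(T')\ge c\max\Big\{\sqrt{\rho^\star},\ \frac{(\phi^\star)^{3/2}}{\Delta^{1/2}\log\Delta}\Big\}.
\]
\end{theorem}

\begin{theorem}[Hardness]
\label{th:hard}
Fix $0<\epsilon<\kappa<1$. There is a constant $C$ such that each of the following promise problems is NP-hard under randomized polynomial-time reductions. Here $\Delta$ and $R$ are any sufficiently large fixed integers.
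\begin{enumerate}
\item[(a)] The graph has $n$ nodes. \textsc{Yes}: there is a ring of density at least $n^{\kappa-\epsilon}$. \textsc{No}: $\psi^\star\le C(n^{2\kappa-1}+\log n)$.
\item[(b)] All degrees are at most $\Delta$. \textsc{Yes}: there is a ring of density at least $\Delta^{\kappa-\epsilon}$. \textsc{No}: $\psi^\star\le C(\Delta^{(5\kappa-3)/2}+\log\Delta)$, and every $T$ with $\psi(T)\ge\rho(T)$ has $\rho(T)\le C\log\Delta$.
\item[(c)] $\rho^\star\le R$. \textsc{Yes}: there is a ring of density at least $R^{1-\epsilon}$. \textsc{No}: $\psi^\star\le C\log R$ and $\phi^\star\le C\sqrt{R\log R}$.
\item[(d)] All degrees are at most $\Delta$. \textsc{Yes}: there is a ring of density at least $\Delta^{1/2-\epsilon}$. \textsc{No}: $\phi^\star\le\Delta^{1/4+\epsilon}$.
\end{enumerate}
\end{theorem}

For $\psi^\star=\Delta^\kappa$, the algorithm reaches $\Delta^{(5\kappa-3)/2}$ up to logarithmic factors, and part (b) shows that this exponent is optimal. Part (a) does the same for $n^{2\kappa-1}$.

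\begin{corollary}
\label{cor:table}
Each ratio in Table~\ref{tab:main} is attained in polynomial time up to a factor $O(\log\Delta)$. Unless $\NP\subseteq\BPP$, none of the exponents can be lowered by a constant.
\end{corollary}

\begin{proof}
A maximum is at least any weighted geometric mean of its terms. For $\psi$, the weights $(\frac35,\frac25,0)$ give $\Omega(\psi^\star/(\Delta^{3/5}\log\Delta))$, and the weights $(\frac12,0,\frac12)$ give $\Omega(\psi^\star/(\sqrt n\log\Delta))$. For $\phi$, equal weights and $\phi^\star\le2\rho^\star$ give $\Omega(\phi^\star/(\Delta^{1/4}\log\Delta))$. The ratios in terms of $\rho^\star$ follow from $\psi^\star,\phi^\star=O(\rho^\star)$. For the lower bounds, apply (a) with $\kappa=1/2$, (b) with $\kappa=3/5$, (c) and (d).
\end{proof}

Two further consequences are immediate. First, \cite{ct} calls $S$ an AntiBenford subgraph when $\psi(S)\gg\rho(S)$. Take $\kappa$ close to 1 in (b). It is then hard to find a set with $\psi\ge\rho$ and density above $C\log\Delta$, even when a ring of density $\Delta^{1-\epsilon}$ exists.

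Second, \cite{ct} asks about other measures of deviation. On nine digits, the likelihood-ratio statistic is within constant factors of $\chi^2$. The Kolmogorov--Smirnov distance, multiplied by $e(S)$, is within constant factors of $\|\delta(S)\|_1$. So the two rows of Table~\ref{tab:main} cover the per-node versions of these tests too.

\spara{Algorithm.} For a digit $d$, define a symmetric matrix $A^{(d)}$. Its entry at $uv$ is $1-p_d$ if $uv$ is an edge with digit $d$, it is $-p_d$ if $uv$ is any other edge, and it is $0$ otherwise. Then $\delta_d(S)=\frac12\one_S^TA^{(d)}\one_S$. For each of the 18 matrices $A=\pm A^{(d)}$, consider the relaxation of \cite{bcmv}:
\begin{equation}
\label{eq:sdp}
\max\ \tfrac12\sum_{u,v}A_{uv}Y_{uv}\quad\text{subject to}\quad Y\succeq0,\quad\operatorname{tr}Y=1,\quad|Y_{uv}|\le Y_{uu}\ \ \forall u,v.
\end{equation}
Solve each program within a factor 2. Keep the best pair $(A,Y)$, and call its value $K$. The matrix $\one_S\one_S^T/|S|$ is feasible for every $S$, so $\phi^\star\le18K$ and $\psi^\star=O(K)$. A single edge shows that $K\ge1/6$, and the last constraint gives $K\le\Delta/2$. Put $J=\lceil\log_4(2\Delta/K)\rceil$, so that $1\le J=O(\log\Delta)$.

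\begin{algorithm}[ht]
\caption{\label{alg:main}Approximate AntiBenford subgraphs}
\KwIn{A graph $G$ with a digit on each edge}
Solve \eqref{eq:sdp} for all $A=\pm A^{(d)}$ and keep the best pair $(A,Y)$\;
Compute $P,Q,r$ by Lemma~\ref{lem:block}, and let $s=\min(|P|,|Q|)$\;
$T_1\gets\textsc{Round}(A,\one_P,r\one_Q)$ and $T_2\gets\textsc{Round}(A,\frac s{|P|}\one_P,\frac s{|Q|}\one_Q)$\;
Find a densest subgraph $U$, and get $P',Q'$ from Theorem~\ref{th:an} applied to $A^{(9)}$ on $U\times U$\;
$T_3\gets\textsc{Round}(A^{(9)},\one_{P'},\one_{Q'})$ and $T_4\gets$ the endpoints of any edge\;
\Return the best of $T_1,\dots,T_4$ for $\psi$, and the best for $\phi$\;
\end{algorithm}

The first lemma defines \textsc{Round}. For $z\in[0,1]^V$, write $e(z)=\sum_{uv\in E}z_uz_v$.

\begin{lemma}
\label{lem:round}
Let $A=\pm A^{(d)}$ and $x,y\in[0,1]^V$, with $g=|x^TAy|>0$. Suppose that each $z\in\{x,y,\frac{x+y}2\}$ has $e(z)\le m_0$ and $\sum_vz_v\le n_0$. Then we can find in polynomial time a set $T$ with $\phi(T)\ge g/(18n_0)$ and $\psi(T)\ge g^2/(81m_0n_0)$.
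\end{lemma}

\begin{proof}
Let $a(z)=\frac12z^TAz$. Since $x^TAy=4a(\frac{x+y}2)-a(x)-a(y)$, one of the three points has $|a(z)|\ge g/6$. For the right choice of sign, the function
\[
F(z)=\pm a(z)-\frac g{18}\Big(\frac{e(z)}{m_0}+\frac{\sum_vz_v}{n_0}\Big)
\]
is positive at that point. It is affine in each coordinate, so we can move the coordinates to $\{0,1\}$ one at a time without decreasing it. The resulting set $T$ satisfies $|\delta_d(T)|>\frac g{18}(e(T)/m_0+|T|/n_0)$. This gives the bound on $\phi$. By the AM--GM inequality, $\delta_d(T)^2>g^2e(T)|T|/(81m_0n_0)$, which gives the bound on $\psi$.
\end{proof}

\begin{lemma}
\label{lem:block}
We can find in polynomial time nonempty sets $P,Q$ and a number $r$ with $\sqrt{K/(8\Delta)}\le r\le1$ such that $|\one_P^TA\one_Q|=\Omega\big(\frac KJ(|P|/r+r|Q|)\big)$.
\end{lemma}

\begin{proof}
For $i\ge0$ let $V_i=\{v:4^{-i-1}<Y_{vv}\le4^{-i}\}$ and $\mu_i=4^{-i}|V_i|$. Then $\sum_i\mu_i\le4$. Nodes with $Y_{vv}=0$ contribute nothing to \eqref{eq:sdp}.

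If $u\in V_i$ and $v\in V_j$ with $j>i+J$, then $|Y_{uv}|\le Y_{vv}\le4^{-J}Y_{uu}$. Such pairs, in both orders, contribute at most $2\Delta4^{-J}\le K$ to the sum $\sum_{u,v}A_{uv}Y_{uv}=2K$. So the blocks $V_i\times V_j$ with $|i-j|\le J$ contribute at least $K$. Over the nonempty ones, the numbers $\mu_i+\mu_j$ add up to at most $8(2J+1)\le24J$. Hence some nonempty block with $i\le j\le i+J$ has
\[
\sum_{u\in V_i,\,v\in V_j}A_{uv}Y_{uv}\ge\frac K{24J}(\mu_i+\mu_j).
\]
The Gram vectors of $Y$ have length at most $2^{-i}$ on $V_i$ and at most $2^{-j}$ on $V_j$. Theorem~\ref{th:an} therefore gives $P\subseteq V_i$ and $Q\subseteq V_j$ with $|\one_P^TA\one_Q|=\Omega(\frac KJ2^{i+j}(\mu_i+\mu_j))$. Set $r=2^{i-j}$. Then $2^{i+j}(\mu_i+\mu_j)=|V_i|/r+r|V_j|$ and $r\ge2^{-J}\ge\sqrt{K/(8\Delta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
For $T_1$, let $W=|P|+r^2|Q|$. Lemma~\ref{lem:block} gives $g=\Omega(KW/J)$. Each of the three points $z$ has $\sum_vz_v^2\le W$ and $\sum_vz_v\le W/r$. Since $e(z)\le\frac\Delta2\sum_vz_v^2$, we may take $m_0=\Delta W$ and $n_0=W/r$. Thus
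\[
\psi(T_1)=\Omega\Big(\frac{K^2r}{J^2\Delta}\Big)=\Omega\Big(\frac{K^{5/2}}{J^2\Delta^{3/2}}\Big),\qquad
\phi(T_1)=\Omega\Big(\frac{Kr}J\Big)=\Omega\Big(\frac{K^{3/2}}{J\Delta^{1/2}}\Big).
\]

For $T_2$, use $|P|/r+r|Q|\ge2\sqrt{|P||Q|}$ and $|P||Q|\le sn$ to get $g=\Omega(Ks^{3/2}/(J\sqrt n))$. With $m_0=s^2$ and $n_0=s$, we obtain $\psi(T_2)=\Omega(K^2/(J^2n))$.

For $T_3$, note that every node of $U$ has at least $\rho^\star$ neighbors in $U$, since otherwise removing it would raise the density. The nonzero entries of $A^{(9)}$ have absolute value at least $p_9$. For random signs $b_v$, Khintchine's inequality gives $\E|\sum_{v\in U}A^{(9)}_{uv}b_v|=\Omega(\sqrt{\rho^\star})$ for every $u\in U$. So some signs $a_u,b_v$ have $\sum_{u,v\in U}A^{(9)}_{uv}a_ub_v=\Omega(\sqrt{\rho^\star}|U|)$, and Theorem~\ref{th:an} gives $g=\Omega(\sqrt{\rho^\star}|U|)$. With $m_0=|U|^2$ and $n_0=|U|$, we obtain $\phi(T_3)=\Omega(\sqrt{\rho^\star})$.

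Finally, $\psi(T_4)\ge1$. The theorem follows because $\psi^\star,\phi^\star=O(K)$.
\end{proof}

\section{Hardness}
\label{sec:hard}

\subsection{Setup}

Each reduction outputs a random graph in which every pair of nodes is, independently, either a non-edge or an edge with some digit. Write $\bar e(T)=\E\,e(T)$ and $\bar\delta(T)=\E\,\delta(T)$. Some probabilities are irrational. Sampling each pair within total variation distance $n^{-3}$ changes the output law by $o(1)$, so we ignore this.

The next lemma lets us argue with expectations. Its error depends on the degree and not on $n$.

\begin{lemma}
\label{lem:sample}
There is an absolute constant $C_0\ge2$ with the following property. Suppose that all expected degrees are at most $L\ge3$, and that either $L=n$ or every pair is an edge with probability at most $n^{-4/5}$. Call a set $T$ \emph{heavy} if it is connected and $e(T)\ge C_0|T|\log L$. With probability $1-o(1)$ as $n\to\infty$, every heavy set satisfies
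\[
\tfrac12e(T)\le\bar e(T)\le2e(T),\qquad\|\delta(T)-\bar\delta(T)\|_1=O\big(\sqrt{e(T)|T|\log L}\big).
\]
\end{lemma}

\begin{proof}
Fix a tree $F$ on a set $T$ of $s$ nodes, and let $\lambda=s\log(8L)+2\log n$. For each $d$, count the edges with digit $d$ among the pairs of $T$ that are not in $F$. This count is independent of the event that $F$ is present. By Bernstein's inequality, the probability that one of the nine counts differs from its mean by more than $\sqrt{2\bar e(T)\lambda}+\lambda$ is at most $18e^{-\lambda}$.

There are at most $4^s$ shapes of rooted trees on $s$ nodes. Embedding a shape one node at a time shows that the expected number of $s$-node trees present is at most $n(4L)^s$. So with probability at least $1-18/n$, no tree that is present has such a deviation. Restoring the pairs of a spanning tree changes each count, and its mean, by less than $s$. Hence every connected $T$ satisfies
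\begin{equation}
\label{eq:conc}
|X_{T,d}-\E X_{T,d}|=O\big(\sqrt{\bar e(T)\lambda}+\lambda\big)\quad\text{for all }d.
\end{equation}

If $L=n$ or $s\ge\log n$, then $\lambda=O(s\log L)$. In the remaining case, the expected number of sets with $s<\log n$ nodes and at least $2s$ edges is at most $\sum_{s<\log n}n^s(s^2n^{-4/5})^{2s}=o(1)$. So we may assume that no such small set is heavy.

For heavy $T$, summing \eqref{eq:conc} over $d$ gives $|e(T)-\bar e(T)|\le\bar e(T)/4+O(s\log L)$. If $C_0$ is large, this is at most $(\bar e(T)+e(T))/4$, which proves the first claim. The second follows from the first and \eqref{eq:conc}.
\end{proof}

A connected set that is not heavy satisfies, by \eqref{eq:compare},
\begin{equation}
\label{eq:light}
\|\delta(T)\|_1\le2e(T)=O\big(\sqrt{e(T)|T|\log L}\big).
\end{equation}

\subsection{Dense networks}

This case shows the role of cover transactions in the simplest setting. Edges that obey Benford's law lower the score of every set that contains many of them, so a high-scoring set must be nearly independent with respect to those edges.

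\begin{proof}[Proof of Theorem~\ref{th:hard}(a)]
Take a graph $H$ from Theorem~\ref{th:is} with $\xi=\epsilon/2$, and let $\pi=n^{\kappa-1-\xi/2}$. Keep every edge of $H$ and give it an independent Benford digit. Turn every non-edge of $H$ into an edge with digit 9 with probability $\pi$.

An independent set of $H$ with at least $n^{1-\xi}$ nodes becomes a ring. With high probability its density is $\Omega(\pi n^{1-\xi})$, which exceeds $n^{\kappa-\epsilon}$ for large $n$.

If $H$ has independence number at most $n^\xi$, Tur\'an's theorem gives $\bar e(T)+|T|\ge|T|^2/(2n^\xi)$ for every $T$. The edges of $H$ contribute nothing to $\bar\delta$, so $\|\bar\delta(T)\|_1\le\pi|T|^2$. Therefore
\[
\|\bar\delta(T)\|_1^2\le\pi^2n|T|^3\le2n^{2\kappa-1}|T|\,(\bar e(T)+|T|).
\]
Lemma~\ref{lem:sample} with $L=n$, together with \eqref{eq:compare} and \eqref{eq:light}, gives $\psi(T)=O(n^{2\kappa-1}+\log n)$ for all connected $T$.
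\end{proof}

\subsection{A test that is sound for small sets}

From now on, norms and inner products of functions are taken with respect to the underlying probability distribution. The norm of $\delta$ is still the ordinary $\ell_1$ norm. \textsc{Yes} and \textsc{No} refer to the SAT instance from which we reduce.

\begin{lemma}
\label{lem:game}
For every $\eta\in(0,1)$, a SAT instance can be mapped in polynomial time to a list of tuples $(u_1,u_2,u_3,r)$, with $r\in\{\pm1\}$, such that a uniformly random tuple has the following properties.

\textsc{Yes}: there are $\pm1$-valued functions $f_1,f_2,f_3$ with $\Pr[f_1(u_1)f_2(u_2)f_3(u_3)=r]\ge1-\eta$.

\textsc{No}: all real functions satisfy $|\E[r f_1(u_1)f_2(u_2)f_3(u_3)]|\le\eta\|f_1\|_2\|f_2\|_2\|f_3\|_\infty$.
\end{lemma}

\begin{proof}
Let $\gamma=1/\lceil5/\eta\rceil$. Choose $t$ with $(1-\gamma)^t\le\gamma^3/2$, and apply Theorem~\ref{th:3lin} with $\eta_0=\min(\gamma^3/18,\eta/t)$. Draw a random equation $x_ax_bx_c=r$ with its variables in random order. Then $a$, $b$ and $c$ have the same law.

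We play $t$ independent rounds with three players. With probability $\gamma$ a round is \emph{real}. The players then receive $a$, $b$ and $c$ from a random equation, and the round has sign $r$. Otherwise the round is a \emph{dummy}. We then draw $a$ and $b$ independently from their common law, the players receive $a$, $b$ and $(a,b)$, and the round has sign $1$. Let $u_i$ be the list of everything that player $i$ receives, and let the sign of the tuple be the product of the signs of the rounds.

In the \textsc{Yes} case, each player answers with the product of the values of the variables in his list. They lose with probability at most $t\eta_0\le\eta$.

In the \textsc{No} case, the polynomial $Q(x)=\E[rx_ax_bx_c]$ is odd and multilinear, and it is at most $2\eta_0$ at every assignment. So $|Q|\le2\eta_0$ on the solid cube. For functions $g_i$ bounded by 1 and independent random signs $\xi_i$,
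\[
|\E[rg_1(a)g_2(b)g_3(c)]|=\tfrac{27}6\big|\E\big[\xi_1\xi_2\xi_3\,Q\big(\tfrac{\xi_1g_1+\xi_2g_2+\xi_3g_3}3\big)\big]\big|\le9\eta_0.
\]
Let $\Gamma(f_1,f_2,f_3)$ denote the expectation in the statement. Condition on which rounds are real and, if there is a real round, on all rounds except the first real one. This gives
\begin{equation}
\label{eq:sup}
|\Gamma(f_1,f_2,f_3)|\le\big((1-\gamma)^t+9\eta_0\big)\prod_i\|f_i\|_\infty\le\gamma^3\prod_i\|f_i\|_\infty.
\end{equation}
In one round, the conditional expectation operator between the first two players has norm at most $\gamma$ on functions of mean zero, because a dummy round contributes nothing. The same bound holds for its $t$-th tensor power. Hence, for all $f$ and $g$,
\begin{equation}
\label{eq:mix}
\E|f(u_1)g(u_2)|\le\|f\|_1\|g\|_1+\gamma\|f\|_2\|g\|_2.
\end{equation}

Now normalize so that $\|f_1\|_2=\|f_2\|_2=\|f_3\|_\infty=1$. For $i=1,2$ write $f_i=g_i+h_i$, where $g_i$ keeps the values of absolute value at most $1/\gamma$. Then $\|h_i\|_1\le\gamma$. By \eqref{eq:sup}, $|\Gamma(g_1,g_2,f_3)|\le\gamma$. By \eqref{eq:mix}, $|\Gamma(h_1,f_2,f_3)|$ and $|\Gamma(g_1,h_2,f_3)|$ are each at most $2\gamma$. The total is at most $5\gamma\le\eta$.
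\end{proof}

A \emph{sign test of width $1/\theta$} consists of a finite set $\mathcal R$ of rows and a finite set $\mathcal C$ of columns. Each row $\omega$ has $1/\theta$ probes $\alpha$. A probe reads a column $c(\omega,\alpha)$ and expects a sign $s(\omega,\alpha)\in\{\pm1\}$. We require that the probes of a row read distinct columns, and that for uniformly random $(\omega,\alpha)$ the sign is uniform and independent of the column. Rows carry the uniform distribution, and columns carry the law $\nu$ of $c(\omega,\alpha)$. For $y:\mathcal C\to\mathbb R$ define
\[
(My)(\omega)=\E_\alpha\big[s(\omega,\alpha)\,y(c(\omega,\alpha))\big].
\]

\begin{lemma}
\label{lem:test}
Fix $\theta=2^{-h}$ with $h\ge2$, and an even $q\ge2$. A SAT instance can be mapped in polynomial time to a sign test of width $1/\theta$ with the following properties.

\textsc{Yes}: there is $y^*:\mathcal C\to\{\pm1\}$ such that $My^*=1$ on at least a $\theta/4$ fraction of the rows.

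\textsc{No}: every $y:\mathcal C\to[-1,1]$ and every even $m$ with $2\le m\le q$ satisfy $\|My\|_m\le2^{m+1}\sqrt\theta\,\|y\|_2^{2/m}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:game} with $\eta=\theta^{q/2+1}$. A row consists of an affine function $\ell:\F_2^h\to\F_2$ and one tuple $(u_1^{ij},u_2^{ij},u_3^{ij},r^{ij})$ of the list for each pair $1\le i<j\le h$. In a random row, all these choices are uniform and independent. The probes are the vectors $\alpha\in\F_2^h$. The column $c(\omega,\alpha)$ records $\alpha$, and for each $i<j$ it records
\[
u_1^{ij},\quad u_2^{ij},\quad u_3^{ij},\quad\text{or nothing},\qquad\text{according as}\qquad(\alpha_i,\alpha_j)=(1,0),\ (0,1),\ (1,1),\ \text{or }(0,0).
\]
The expected sign is $s(\omega,\alpha)=(-1)^{\ell(\alpha)}\prod_{i<j}(r^{ij})^{\alpha_i\alpha_j}$. The constant term of $\ell$ makes it uniform and independent of the column.

In the \textsc{Yes} case, let $y^*$ be the product of the players' answers to the questions recorded in the column. With probability at least $1-\binom h2\eta\ge1/2$, the players win all $\binom h2$ games of a row. In that event
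\[
s(\omega,\alpha)\,y^*(c(\omega,\alpha))=(-1)^{\ell(\alpha)}\prod_{i<j}f_1(u_1^{ij})^{\alpha_i}f_2(u_2^{ij})^{\alpha_j}.
\]
The product on the right is a character of $\F_2^h$. So the expression is identically 1 for exactly one of the $2/\theta$ choices of $\ell$.

In the \textsc{No} case, let $\beta(\alpha)=\E_\omega[y(c(\omega,\alpha))^2]$. Then $\E_\alpha\beta(\alpha)=\|y\|_2^2$ and $\max_\alpha\beta(\alpha)\le\|y\|_2^2/\theta$. Expand $\|My\|_m^m$ as the average, over $\alpha^1,\dots,\alpha^m\in\F_2^h$, of the terms
\[
\E_\omega\prod_{a=1}^m s(\omega,\alpha^a)\,y(c(\omega,\alpha^a)).
\]
For $i\le h$ let $v_i=(\alpha_i^1,\dots,\alpha_i^m)\in\F_2^m$. We distinguish three kinds of terms.

\emph{Some $v_i$ has odd weight.} Averaging over $\ell$ makes the term zero.

\emph{All $v_i$ have even weight, and $v_i\cdot v_j=1$ for some $i<j$.} Then each of the patterns $(1,0)$, $(0,1)$ and $(1,1)$ occurs an odd number of times among the pairs $(\alpha_i^a,\alpha_j^a)$. Condition on everything except the game $ij$. The product takes the form $r^{ij}F_1(u_1^{ij})F_2(u_2^{ij})F_3(u_3^{ij})$. Here $|F_3|\le1$, and $|F_1|$ and $|F_2|$ are bounded by the absolute values of $y$ at a probe with pattern $(1,0)$ and at a probe with pattern $(0,1)$, respectively. Lemma~\ref{lem:game} bounds the conditional expectation by $\frac\eta2(\|F_1\|_2^2+\|F_2\|_2^2)$. After averaging, the term is at most $\eta\max_\alpha\beta(\alpha)\le\theta^{m/2}\|y\|_2^2$.

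\emph{All $v_i$ have even weight and are pairwise orthogonal.} Together with the all-ones vector, they span a subspace $U\subseteq U^\perp$. So $|U|\le2^{m/2}$. There are at most $2^{m^2}$ such subspaces. For a fixed $U$, all the $v_i$ lie in $U$ with probability at most $(2^{-m/2})^h=\theta^{m/2}$. Conditioned on this event, each $\alpha^a$ is uniform, because $U$ contains the all-ones vector. Each term is at most $\frac12(\beta(\alpha^1)+\beta(\alpha^2))$ in absolute value. So terms of this kind contribute at most $2^{m^2}\theta^{m/2}\|y\|_2^2$ to the average.

Altogether, $\|My\|_m^m\le(2^{m^2}+1)\theta^{m/2}\|y\|_2^2$.
\end{proof}

The same test provides cover edges for networks of bounded degree.

\begin{lemma}
\label{lem:cover}
Fix an even $q\ge2$, a number $D\ge1$, and a power of two $\sigma\le1/4$ with $(2^{q+2}\sqrt\sigma)^q\le1/D$. A SAT instance can be mapped in polynomial time to a finite set $\mathcal Z$ and a distribution on \emph{conflicts} $(z,z')\in\mathcal Z^2$. Conflicts have $z\ne z'$ and uniform marginals, and they satisfy the following.

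\textsc{Yes}: some $I\subseteq\mathcal Z$ of measure at least $\sigma/4$ never contains both $z$ and $z'$.

\textsc{No}: every $x:\mathcal Z\to[0,1]$ with mean $\mu$ satisfies $\E[x(z)x(z')]\ge(\mu^2-\mu/D)/4$.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the rows of the test of width $1/\sigma$ from Lemma~\ref{lem:test}. Draw a column $c\sim\nu$ and a uniform sign $b$. Draw $z$ as the row of a random probe, conditioned on the probe reading $c$ and expecting $b$. Draw $z'$ independently in the same way, with $-b$ in place of $b$. The marginals are uniform, and $z\ne z'$ because a row reads each column at most once. In the \textsc{Yes} case, take $I=\{z:My^*(z)=1\}$.

In the \textsc{No} case we may assume that $\mu\ge1/D$. Let $t_b(c)=\E[x(z)\mid c,b]$, and let $y$ be the sign of $t_+-t_-$. By H\"older's inequality and Lemma~\ref{lem:test},
\[
\tfrac12\E|t_+-t_-|=\langle x,My\rangle\le\mu^{1-1/q}\,2^{q+1}\sqrt\sigma\le\mu/2.
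\]
Since $\frac12\E(t_++t_-)=\mu$, we get $\E\min(t_+,t_-)\ge\mu/2$. Thus $\E[x(z)x(z')]=\E[t_+t_-]\ge\mu^2/4$.
\end{proof}

\subsection{Sparse networks}

One construction gives all the remaining bounds. The parameter $k$ is the number of informative transactions per ordinary account, $D$ controls the number of cover transactions, and $\theta$ is the ratio of hubs to ordinary accounts.

\begin{proposition}
\label{prop:main}
Fix $q,D,\sigma$ as in Lemma~\ref{lem:cover}, a power of two $\theta\le1/4$, and $1\le k\le D$. Let $L=k/\theta+2D$. A randomized polynomial-time reduction maps a SAT instance to a simple graph with digits and with maximum degree at most $4L$. With probability at least $0.9$, the graph has $\rho^\star\le\max(4D,C_0\log L)$ and the following holds.

\textsc{Yes}: there is a ring of density at least $p_9\sigma k/24$.

\textsc{No}: for a constant $C_q$ that depends only on $q$, every set $T$ satisfies
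\begin{equation}
\label{eq:no}
\|\delta(T)\|_1\le C_q\min\Big\{\frac kD\,e(T),\ k\theta^{1/2-1/q}|T|\Big\}+C_q\sqrt{e(T)|T|\log L}.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:test} with width $1/\theta$, and Lemma~\ref{lem:cover}, to the same SAT instance. By padding, we may assume that the instance is large.

\emph{Construction.} Let $N_0=2|\mathcal R||\mathcal Z|/\theta^2$ and $N=N_0^{10}$. Create $N$ \emph{accounts}, divided equally among the types $(\omega,z)\in\mathcal R\times\mathcal Z$. Create $\theta N$ \emph{hubs}, of which $\theta N\nu(c)/(2|\mathcal Z|)$ have type $(c,b,z)\in\mathcal C\times\{\pm1\}\times\mathcal Z$. All these numbers are integers, and every type has at least $N_0^9$ nodes.

We define three experiments, each with a mass. Each draws a digit $d$ from Benford's law and a pair of types, and then picks a uniform node of each type.
\begin{itemize}
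\item \emph{Signal}, with mass $kN$. Draw $\omega,\alpha,z,z'$ uniformly and independently. Let $b=s(\omega,\alpha)$ if $d=9$, and $b=-s(\omega,\alpha)$ otherwise. The types are $(\omega,z)$ and $(c(\omega,\alpha),b,z')$.
\item \emph{Account cover}, with mass $DN$. Draw a uniform $\omega$ and a conflict $(z,z')$. The types are $(\omega,z)$ and $(\omega,z')$.
\item \emph{Hub cover}, with mass $\theta DN$. Draw $c\sim\nu$, a uniform sign $b$ and a conflict $(z,z')$. The types are $(c,b,z)$ and $(c,b,z')$.
\end{itemize}
Independently for each unordered pair of nodes, we make the pair an edge with digit $d$ with the following probability: the sum, over the experiments, of the mass times the probability of drawing this pair and this digit.

In each experiment, each endpoint is a uniform account or a uniform hub. So accounts have expected degree $k+2D$, and hubs have expected degree $L$. Nodes of one type are interchangeable, so every edge probability is at most $L/N_0^9\le n^{-4/5}$, where $n=(1+\theta)N$. Hence Lemma~\ref{lem:sample} applies.

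Finally, we delete all nodes of degree greater than $4L$. Upper bounds that hold for every node set survive this step, so we prove them for the graph before deletion. For instance, $\bar e(T)\le(k+D)|T|\le2D|T|$, so heavy sets have density at most $4D$. This proves the bound on $\rho^\star$.

\emph{The \textsc{Yes} case.} Let $\mathcal R^*=\{\omega:My^*(\omega)=1\}$ have measure $a\ge\theta/4$, and let $I$ have measure $\iota\ge\sigma/4$. Let $S$ consist of the accounts with type in $\mathcal R^*\times I$ and the hubs of type $(c,y^*(c),z)$ with $z\in I$. No cover edge lies inside $S$. Every probe of a row in $\mathcal R^*$ expects the sign $y^*(c)$, so a signal edge inside $S$ has digit 9. Thus $S$ is a ring, and
\[
\bar e(S)=p_9kNa\iota^2,\qquad|S|=N\iota(a+\theta/2)\le3Na\iota.
\]
By Chebyshev's inequality, $e(S)\ge\frac34\bar e(S)$ with probability $1-o(1)$.

Given that an edge is present, a fixed endpoint is deleted only if it has at least $3L$ other edges and its degree exceeds $4L$. Since $L\ge6$, this requires at least $4L-1\ge3.8L$ other edges. By the Chernoff bound, that has probability at most $(\mathrm e/3.8)^{3.8L}<10^{-3}$. By Markov's inequality, deletion removes at most $\frac14\bar e(S)$ edges of $S$ with probability at least $0.99$. The surviving ring then has density at least $p_9k\iota/6\ge p_9\sigma k/24$.

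\emph{The \textsc{No} case.} Fix $T$. Let $x(\omega)$ be the fraction of accounts with first coordinate $\omega$ that lie in $T$. Let $y_b(c)$ be the fraction of hubs with first coordinates $(c,b)$ that lie in $T$. Put $y=y_+-y_-$, which takes values in $[-1,1]$. Then
\begin{equation}
\label{eq:size}
|T|=N\big(\|x\|_1+\tfrac\theta2\|y_+\|_1+\tfrac\theta2\|y_-\|_1\big).
\end{equation}
Let $\mathbf e_d$ be the $d$-th unit vector and $p=(p_1,\dots,p_9)$. Cover edges contribute nothing to $\bar\delta(T)$. For signal edges, we use $\sum_{d\ne9}p_d(\mathbf e_d-p)=-p_9(\mathbf e_9-p)$ and $y_s-y_{-s}=sy$. This gives $\bar\delta(T)=kN\langle x,My\rangle\,p_9(\mathbf e_9-p)$, and so
\begin{equation}
\label{eq:dev}
\|\bar\delta(T)\|_1\le kN|\langle x,My\rangle|.
\end{equation}
We bound the right side in two ways.

First, apply Lemma~\ref{lem:cover} to the cover edges of each $\omega$ and of each $(c,b)$. By \eqref{eq:size} and $y^2\le y_+^2+y_-^2$,
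\[
\bar e(T)+|T|\ge\frac{DN}4\Big(\|x\|_2^2+\frac\theta2\|y\|_2^2\Big)\ge\frac{DN}4\sqrt\theta\,\|x\|_2\|y\|_2.
\]
Lemma~\ref{lem:test} with $m=2$ gives $|\langle x,My\rangle|\le8\sqrt\theta\,\|x\|_2\|y\|_2$. With \eqref{eq:dev},
\begin{equation}
\label{eq:n1}
\|\bar\delta(T)\|_1\le\frac{32k}D\big(\bar e(T)+|T|\big).
\end{equation}

Second, \eqref{eq:size} gives $\|x\|_1\le|T|/N$ and $\|y\|_2^2\le\|y\|_1\le2|T|/(\theta N)$. H\"older's inequality and Lemma~\ref{lem:test} with $m=q$ give
\begin{equation}
\label{eq:n2}
\|\bar\delta(T)\|_1\le kN\,\|x\|_1^{1-1/q}\,2^{q+1}\sqrt\theta\,\|y\|_2^{2/q}\le2^{q+2}k\theta^{1/2-1/q}|T|.
\end{equation}

For heavy sets, \eqref{eq:no} follows from \eqref{eq:n1}, \eqref{eq:n2} and Lemma~\ref{lem:sample}. For other connected sets it follows from \eqref{eq:light}. For an arbitrary set, sum over its components and apply Cauchy--Schwarz to the last term.
\end{proof}

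In the \textsc{No} case, \eqref{eq:no} and \eqref{eq:compare} yield
\begin{equation}
\label{eq:final}
\psi^\star=O_q\Big(\frac{k^2\theta^{1/2-1/q}}D+\log L\Big),\qquad
\phi^\star=O_q\Big(k\theta^{1/2-1/q}+\sqrt{\rho^\star\log L}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:hard}(b)--(d)]
Write $[t]$ for the largest power of two that is at most $t$. Fix an even $q\ge16/\epsilon$, and let $\sigma=[D^{-\epsilon/4}]$. For large $D$, the condition of Lemma~\ref{lem:cover} holds. In the \textsc{Yes} case, Proposition~\ref{prop:main} then gives a ring of density $\Omega(kD^{-\epsilon/4})$.

(b) Take $D=\lfloor\Delta/12\rfloor$, $\theta=[D^{\kappa-1-\epsilon/2}]$ and $k=\theta D$. Then $4L=12D\le\Delta$. The ring has density $\Omega(D^{\kappa-3\epsilon/4})$, which exceeds $\Delta^{\kappa-\epsilon}$ for large $\Delta$. In the \textsc{No} case, the first term of the bound on $\psi^\star$ in \eqref{eq:final} is
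\[
D\theta^{5/2-1/q}=O\big(D^{(5\kappa-3)/2-5\epsilon/4+1/q}\big)=O\big(\Delta^{(5\kappa-3)/2}\big).
\]
If $\psi(T)\ge\rho(T)$, then $\|\delta(T)\|_1\ge\sqrt{p_9}\,e(T)$ by \eqref{eq:compare}. For large $\Delta$ we have $C_qk/D=C_q\theta\le\sqrt{p_9}/2$, so \eqref{eq:no} forces $\rho(T)=O(\log\Delta)$.

(c) Take $k=D=\lfloor R/4\rfloor$ and $\theta=[D^{-4}]$. Then $\log L=O(\log R)$, so $\rho^\star\le R$ for large $R$. The ring has density $\Omega(R^{1-\epsilon/4})$. Since $q\ge4$, we have $k\theta^{1/2-1/q}\le1$, and \eqref{eq:final} gives both bounds of the \textsc{No} case.

(d) Take $k=D=\lfloor\sqrt\Delta/4\rfloor$ and $\theta=[1/D]$. Then $4L\le16D^2\le\Delta$ and $\rho^\star=O(D)$. The ring has density $\Omega(D^{1-\epsilon/4})$, which exceeds $\Delta^{1/2-\epsilon}$ for large $\Delta$. In the \textsc{No} case, \eqref{eq:final} gives $\phi^\star=O(D^{1/2+1/q}+\sqrt{D\log D})$, which is at most $\Delta^{1/4+\epsilon}$ for large $\Delta$.
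\end{proof}

\section{Conclusion}
\label{sec:concl}

We determined how well the AntiBenford score can be approximated on simple graphs, assuming $\NP\not\subseteq\BPP$. The optimal exponents are $3/5$ in the maximum degree, $1/2$ in the number of nodes, and $1$ in the maximum density. For the absolute deviation they are $1/4$ in the maximum degree and $1/2$ in the maximum density. An efficient auditor can always find a strongly anomalous set when a ring of density $\Delta^{3/5+\epsilon}$ exists, and in the worst case cannot detect a ring of density $\Delta^{3/5-\epsilon}$.

Several questions remain. Our algorithm solves semidefinite programs, and we have not tested it on data. A near-linear-time version with the same guarantee would be needed at the scale of the networks in \cite{ct}. Our reductions are randomized, and it would be good to base the bounds on $\mathsf P\ne\NP$. We also leave open the optimal exponent in $n$ for the absolute deviation.

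\end{document}
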